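# CONVERGENCE OF THE GALERKIN METHOD ON QUASI-UNIFORM MESHES FOR A ONE-DIMENSIONAL RIESZ-FRACTIONAL DIFFUSION EQUATION WITH MEASURABLE DIFFUSIVITY AND ITS OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the standard piecewise linear Galerkin method for a Riesz-fractional diffusion equation of order $1<\alpha<2$ on an interval. One large jump of the diffusivity destroys both coercivity and the Gårding inequality. We prove that the method is nevertheless quasi-optimal in the $H^{\alpha-1}$ norm, on all sufficiently fine quasi-uniform meshes, for every measurable diffusivity with positive upper and lower bounds. If the diffusivity also has bounded variation, the method is quasi-optimal in the energy norm on all sufficiently fine meshes, however they are graded. The proofs rest on an exact positivity identity for Riesz potentials of step functions. Error estimates for a box-constrained optimal control problem follow. The result for measurable diffusivities fails for every non-symmetric combination of the left and right fractional integrals, and on certain geometrically graded meshes.

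**Key words** Riesz-fractional diffusion equation; measurable coefficient; Galerkin method; loss of coercivity; quasi-optimality; optimal control

**2010 MR Subject Classification** 35R11; 49M25; 65N12; 65N30

## 1 Introduction

This paper concerns the finite element discretization of the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to the Riesz-fractional diffusion equation

$$-D\big[K(x)I^{2-\alpha}Dy\big]=f+u\quad\text{in }\Omega=(0,1),\qquad y=0\quad\text{outside }\Omega. \tag{1.2}$$

Here $1<\alpha<2$, $\gamma>0$, $U_{\rm ad}=\{u\in L^2(\Omega):a\le u\le b\}$ with constants $a\le b$, and $I^{2-\alpha}={}_0I_x^{2-\alpha}+{}_xI_1^{2-\alpha}$ is the sum of the left and right fractional integrals. The standard Galerkin method uses continuous piecewise linear trial and test functions in the form

$$A(y,v)=\int_\Omega K\,(I^{2-\alpha}y')\,v'\,{\rm d}x. \tag{1.3}$$

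Equation (1.2) describes anomalous transport in heterogeneous media, where $K$ is typically discontinuous and of high contrast. For constant $K$ the form (1.3) is coercive [4]. For variable $K$ the situation is as follows.

(a) Wang and Yang showed that coercivity can fail for one-sided and two-sided operators [14, 16]. Numerical evidence of ill-posedness of the Galerkin formulation is recalled in [16].

(b) This led to Petrov–Galerkin methods [15, 19] and to indirect methods, which transform the equation into one with constant coefficients [17, 18]. They do not tell us whether the Galerkin method itself converges.

(c) Hao et al. [8] divided the equation by $K$ and recovered coercivity when $K'/K$ is small. Zhou, Wang and Zheng [20], whose paper is our starting point, replaced smallness by a Gårding inequality. For Lipschitz continuous $K'$ and fine uniform meshes, they obtained $L^2$ errors of order $h^{1-\epsilon}$ for (1.1)–(1.2). Their scheme contains $K'$, and the Gårding inequality for (1.3) is false once $K$ has a large jump (Example 6.1).

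We prove that the Galerkin method for (1.3) needs neither inequality. For sufficiently small mesh size, its solution $y_h$ in the finite element space $V_h$ satisfies

$$\|y-y_h\|_{H^r(\mathbb R)}\le C\inf_{v_h\in V_h}\|y-v_h\|_{H^r(\mathbb R)}$$

in two cases (Theorem 5.1):

- $r=\alpha-1$, the mesh is quasi-uniform, and $K$ is any measurable function with positive upper and lower bounds;
- $r=\alpha/2$, the mesh is arbitrary, and $K$ in addition has bounded variation.

The contrast is unrestricted and the mesh need not fit the jumps of $K$. Theorem 5.2 gives the corresponding estimates for the control problem. The first case is special to the Riesz operator, since it fails under any asymmetry between the two fractional integrals (Theorem 6.3). All results are for one dimension, linear elements and exact integration.

The main tool is the identity (4.4). It shows that sampling the Riesz potential of a step function at one arbitrary point of each cell is coercive, if the samples are paired with weighted values of a Cauchy transform. The calculation behind it is a positive commutator argument in the spirit of Mourre [12]. Taking the weights from a generating product is reminiscent of the theory of complete interpolating sequences [11].

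Section 2 collects preliminaries and Section 3 treats the continuous problem. Stability is proved in Section 4 and the error estimates in Section 5. Section 6 contains the counterexamples.

## 2 Preliminaries

Let $H^r(\Omega)$ be the space of restrictions of $H^r(\mathbb R)$, and let $\widetilde H^r(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in $H^r(\mathbb R)$. The dual of $\widetilde H^r(\Omega)$ is $H^{-r}(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Put

$$s=2-\alpha\in(0,1),\qquad k(x)=\frac{|x|^{s-1}}{\Gamma(s)},\qquad Iv=k*v.$$

Then $I=I^{2-\alpha}$ on functions extended by zero. For bounded $v$ with compact support,

$$\|v\|_I^2:=\int_{\mathbb R}v\,Iv\,{\rm d}x=c_s\int_{\mathbb R}|\xi|^{-s}|\hat v|^2\,{\rm d}\xi,\qquad c_s>0.$$

On functions supported in $\overline\Omega$, this inner product norm is equivalent to that of $\widetilde H^{-s/2}(\Omega)$. By duality, $\|Iv\|_{H^{s/2}(\Omega)}\le C\|v\|_I$ for such functions. For an interval $J$, scaling gives $\|1_J\|_I=C|J|^{(1+s)/2}$.

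**Lemma 2.1** ([5, 7]) The operator $\mathcal T=-DID$, a positive multiple of $(-\Delta)^{\alpha/2}$, is an isomorphism from $\widetilde H^r(\Omega)$ onto $H^{r-\alpha}(\Omega)$ for $|r-\alpha/2|<1/2$.

**Lemma 2.2** ([10], [20, Lemma 3.6]) A positive multiple $\varpi$ of $(x(1-x))^{-s/2}$ satisfies $I\varpi=1$ in $\Omega$. It belongs to $H^\mu(\Omega)$ for $0\le\mu<(\alpha-1)/2$.

**Lemma 2.3** (see [13]) Functions in $C^{0,\beta}(\overline\Omega)$, $0<\beta\le1$, are pointwise multipliers of $H^\mu(\Omega)$ for $0\le\mu<\beta$. For $0\le\mu<1/2$, indicators of intervals are uniformly bounded multipliers. Hence so are bounded sets of functions of bounded variation.

**Lemma 2.4** Let $v$ be a step function with compact support.

(i) If $v=v_J$ is constant on an interval $J$, then $|v_J|\le C(s)|J|^{-(1+s)/2}\|v\|_I$.

(ii) If all steps have lengths in $[1,\rho]$, then $\|v\|_{L^2(\mathbb R)}+\|Iv\|_{L^\infty(\mathbb R)}\le C(s,\rho)\|v\|_I$.

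**Proof** By Plancherel's theorem, $|\int v\eta|\le C\|v\|_I|\eta|_{H^{s/2}(\mathbb R)}$. Taking for $\eta$ a fixed bump rescaled to $J$ gives (i). Next take one translate of a fixed bump of width one in each step, multiplied by the value of $v$ there, and let $\eta$ be their sum. Then $\int v\eta\ge c\|v\|_{L^2}^2$ and $\|\eta\|_{H^1}\le C\|v\|_{L^2}$, which gives the $L^2$ bound.

The mean of $Iv$ over a unit interval is bounded by $C\|v\|_I$. Its oscillation there is at most $\sup_{|t|\le1}\|k-k(\cdot+t)\|_{L^1(\mathbb R)}\|v\|_{L^\infty}\le C\|v\|_I$. □

Throughout, the data satisfy the following condition.

**Assumption A** $K$ is measurable, $0<K_*\le K\le K^*<\infty$, and $f,y_d\in L^2(\Omega)$. We set $\kappa=K^*/K_*$.

A mesh has nodes $0=z_0<\dots<z_N=1$, cells $T_j=(z_{j-1},z_j)$ and size $h=\max|T_j|$. Let $W_h$ be the space of piecewise constants, and let $V_h$ be the space of continuous piecewise linear functions vanishing at $0$ and $1$. We consider two cases, each with its own pair of spaces.

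**Case (Q)** $h\le\rho\min|T_j|$ for a fixed $\rho$. Here $X=\widetilde H^{\alpha-1}(\Omega)$ and $Y=H_0^1(\Omega)$.

**Case (B)** The mesh is arbitrary and $\log K$ has total variation $M<\infty$. Here $X=Y=\widetilde H^{\alpha/2}(\Omega)$.

## 3 Analysis of the Optimal Control Model

The continuous problem is solved by one integration, as in [17, 18]. We record the result in the spaces that we need.

### 3.1 Well-Posedness and Optimality Conditions

**Lemma 3.1** Let $0\le\mu<(3-\alpha)/2$. The map $y\mapsto Iy'$ is an isomorphism from $\widetilde H^{\alpha-1+\mu}(\Omega)$ onto

$$Z^\mu=\{\phi\in H^\mu(\Omega):(\varpi,\phi)=0\}.$$

If $K$ and $1/K$ are multipliers of $H^\mu(\Omega)$, then $\mathfrak L=-DKID$ is an isomorphism from $\widetilde H^{\alpha-1+\mu}(\Omega)$ onto $H^{\mu-1}(\Omega)$.

**Proof** The map is bounded into $H^\mu(\Omega)$. For $y\in C_0^\infty(\Omega)$ we have $(\varpi,Iy')=\int y'=0$, so its range lies in $Z^\mu$. The derivative maps $Z^\mu$ isomorphically onto $H^{\mu-1}(\Omega)$. Thus the first assertion follows from Lemma 2.1.

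For $F\in H^\mu(\Omega)$, the equation $\mathfrak Ly=F'$ means that $Iy'=(c-F)/K$ for a constant $c$. Since $(\varpi,1/K)>0$, exactly one $c$ puts this function in $Z^\mu$. □

Taking $\mu=0$ in case (Q) and $\mu=s/2$ in case (B), we see that $A$ induces an isomorphism $X\to Y'$. Denote its inverse by $S$. Problem (1.1) is strictly convex, and its unique solution is characterized by

$$y=S(f+u),\qquad q=S^*(y-y_d),\qquad(\gamma u+q,v-u)\ge0\quad\forall v\in U_{\rm ad}. \tag{3.1}$$

The adjoint variable of [20] is $p=Kq$.

### 3.2 Smoothing Properties

**Lemma 3.2** Let $K\in C^{0,\beta}(\overline\Omega)$ with $0<\beta\le1$, or let $K$ have bounded variation and $\beta=1/2$. If

$$0\le\mu_1<\min\{\beta,(3-\alpha)/2\},\qquad0\le\mu_2<\min\{\beta,(\alpha-1)/2\},$$

then $\|Sg\|_{\widetilde H^{\alpha-1+\mu_1}(\Omega)}+\|S^*g\|_{H^{1+\mu_2}(\Omega)}\le C\|g\|$.

**Proof** The first bound follows from Lemmas 2.3 and 3.1. For the second, let $\eta=\mathcal T^{-1}g\in\widetilde H^{1+\mu_2}(\Omega)$. Define $q\in H_0^1(\Omega)$ by $q'=(\eta'+c\varpi)/K$, with $c$ chosen so that $\int q'=0$. Then $A(y,q)=(Iy',\eta')=(y,g)$ for $y\in C_0^\infty(\Omega)$, so $q=S^*g$. Now apply Lemmas 2.2 and 2.3. □

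## 4 Stability of the Discrete Flux

The Galerkin equations prescribe the cell integrals of the flux $KIy_h'$, up to one constant. We therefore study the projection $\Pi_h$ onto $(IW_h)|_\Omega$ defined by

$$\int_{T_j}K(\Pi_h\chi-\chi)\,{\rm d}x=0,\qquad1\le j\le N. \tag{4.1}$$

### 4.1 A Coercivity Identity

Let $w\in W_h$, extended by zero, have the jump $c_j$ at $z_j$, $0\le j\le N$. Then

$$\phi(x):=Iw(x)=\sum_jc_j\psi(x-z_j),\qquad\psi(x)=\frac{{\rm sgn}(x)|x|^s}{\Gamma(1+s)}.$$

For $x\in\Omega$ that is not a node, put

$$\mathcal H(x)=\sum_j\frac{c_j}{x-z_j},\qquad\nu_x=\mathcal H(x)\delta_x+\sum_j\frac{c_j}{z_j-x}\delta_{z_j}.$$

The measure $\nu_x$ has total mass zero. It is therefore the derivative of a step function $w_x$ supported in $\overline\Omega$. Set $\mathcal E(x)=\|w_x\|_I$.

**Lemma 4.1** We have $\sum_jc_j\phi(z_j)=0$, $\sum_jz_jc_j\phi(z_j)=-\frac{1+s}2\|w\|_I^2$, and

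$$\mathcal H(x)\phi(x)-\sum_j\frac{c_j\phi(z_j)}{x-z_j}=\frac{1+s}2\,\mathcal E(x)^2. \tag{4.2}$$

**Proof** The first relation holds because $\psi$ is odd. Let $\Psi(t)=t\psi(t)$, so that $\Psi'=(1+s)\psi$. For a compactly supported step function $v$ and $\nu=v'$, integration by parts gives

$$\iint\Psi(t-t')\,{\rm d}\nu(t')\,{\rm d}\nu(t)=-(1+s)\|v\|_I^2.$$

Write $t-t'=(t-x)-(t'-x)$ and use the oddness of $\psi$. This yields

$$\iint\psi(t-t')(t'-x)\,{\rm d}\nu(t')\,{\rm d}\nu(t)=\frac{1+s}2\|v\|_I^2.$$

For $v=w$ and $x=0$, this is the second relation. For $v=w_x$ we have $(t'-x)\nu_x=w'$, so the left-hand side equals $\int\phi\,{\rm d}\nu_x$. This proves (4.2). □

To sum (4.2), choose one point $x_i\in T_i$ in each cell and define

$$\Theta(\zeta)=\frac{\prod_{l=0}^N(\zeta-z_l)}{\prod_{i=1}^N(\zeta-x_i)}.$$

The zeros and poles interlace. Checking the signs of the residues gives

$$\Theta(\zeta)=\zeta+\zeta_*+\sum_i\frac{\sigma_i}{x_i-\zeta},\qquad-\frac1{\Theta(\zeta)}=\sum_l\frac{\tau_l}{z_l-\zeta},\qquad\sigma_i,\tau_l>0, \tag{4.3}$$

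with $\zeta_*\in\mathbb R$. Pairing each interior node with the next pole farther from $x_i$ shows that

$$\sigma_i=\frac{\prod_l|x_i-z_l|}{\prod_{j\ne i}|x_i-x_j|}\le|\Omega|^2.$$

**Theorem 4.2** For every mesh, all points $x_i\in T_i$ and all $w\in W_h$,

$$\sum_i\sigma_i\mathcal H(x_i)\phi(x_i)=\frac{1+s}2\Big(\|w\|_I^2+\sum_i\sigma_i\mathcal E(x_i)^2\Big). \tag{4.4}$$

Consequently $\mathcal D(x_1,\dots,x_N):=\det[(I1_{T_j})(x_i)]$ is positive. Under Assumption A, $\Pi_h$ is well defined on every mesh.

**Proof** Multiply (4.2) at $x_i$ by $\sigma_i$ and sum. Since $\Theta(z_j)=0$, we have $\sum_i\sigma_i/(x_i-z_j)=-z_j-\zeta_*$. The first two relations of Lemma 4.1 now give (4.4).

Thus $\phi(x_i)=0$ for all $i$ implies $w=0$. Hence the continuous function $\mathcal D$ does not vanish on $T_1\times\dots\times T_N$. By multilinearity,

$$\det\Big[\int_{T_i}K\,I1_{T_j}\Big]=\int_{T_1\times\dots\times T_N}\mathcal D(x_1,\dots,x_N)\prod_iK(x_i)\,{\rm d}x_i. \tag{4.5}$$

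For $K=1$ this is a Gram determinant, so $\mathcal D>0$. Then (4.5) is positive for every $K$. □

### 4.2 Measurable Coefficients on Quasi-Uniform Meshes

Since $k$ is homogeneous, the $L^2$ norm of $\Pi_h$ is invariant under dilation. In this subsection we rescale so that $\Omega=(0,\ell)$ and $1\le|T_j|\le\rho$.

**Lemma 4.3** Let $x\in T_i$ have distance $d$ from $\partial T_i$. Then, with $C=C(s,\rho)$,

$$|\mathcal H(x)|\le Cd^{-(1+s)/2}\mathcal E(x),\qquad\sup_{t\in T_i}|\phi(t)-\phi(x)|\le C\mathcal E(x).$$

**Proof** Since $\mathcal H(x)$ is the jump of $w_x$ at $x$, the first bound follows from Lemma 2.4(i).

Put $\tilde\phi=Iw_x$. From $w'=(t-x)\nu_x$ we get $\phi(t)=(t-x)\tilde\phi(t)-(\Psi*\nu_x)(t)$. Therefore

$$\phi(t)-\phi(x)=(t-x)\tilde\phi(t)-(1+s)\int_x^t\tilde\phi.$$

The integral is bounded by $C\mathcal E(x)$, by the Cauchy–Schwarz inequality for $\|\cdot\|_I$.

For the other term, let $J$ be the interval of length $d$ between $x$ and the nearest node. Write $w_x=v\pm\mathcal H(x)1_J$ with $v\in W_h$. The first bound gives $\|v\|_I\le C\mathcal E(x)$, so $|Iv|\le C\mathcal E(x)$ by Lemma 2.4(ii). Considering $|t-x|\le2d$ and $|t-x|>2d$ separately, we find $|t-x|\,I1_J(t)\le Cd$ on $T_i$. Hence $|(t-x)\tilde\phi(t)|\le C(1+d^{(1-s)/2})\mathcal E(x)$, and $d\le\rho$. □

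The ratios of the weights $\sigma_i$ need not be bounded independently of $N$. We next construct weights with bounded ratios for which the nodal terms in (4.2) almost cancel.

**Lemma 4.4** Suppose that ${\rm dist}(x_i,\partial T_i)\ge\delta>0$ for all $i$. There are $c,\epsilon>0$, depending only on $\delta$ and $\rho$, with the following property. For $4\rho\le L\le\ell/4$ there exist numbers $\omega_i$ and a function $B\in C^1(\mathbb R)$ such that

$$cL^{\epsilon-1}\le\omega_i\le L,\qquad\|B'\|_{L^\infty}\le\frac9L,\qquad\sum_i\frac{\omega_i}{x_i-z_j}=B(z_j)\quad(0\le j\le N).$$

**Proof** Put $\zeta_l=z_l+{\rm i}L$ and define

$$\omega_i=\sigma_i\,{\rm Im}\frac{-1}{\Theta(x_i+{\rm i}L)}=\sigma_i\sum_l\tau_l\,{\rm Im}\frac1{x_i-\zeta_l},\qquad B(t)=\sum_l\tau_l\,{\rm Im}\frac{\Theta(\zeta_l)}{\zeta_l-t}.$$

By (4.3) and $\Theta(z_j)=0$,

$$\sum_i\frac{\sigma_i}{(x_i-\zeta_l)(x_i-z_j)}=\frac{\Theta(\zeta_l)}{\zeta_l-z_j}-1.$$

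Taking imaginary parts and summing with the weights $\tau_l$ gives the asserted identity.

*The bound on $B'$.* Let $J$ be an interval of length $L$. For $z_l\in J$,

$$\frac1{|\Theta(\zeta_l)|}\ge{\rm Im}\frac{-1}{\Theta(\zeta_l)}\ge\frac1{2L}\sum_{z_m\in J}\tau_m.$$

Hence $\sum_{z_l\in J}\tau_l|\Theta(\zeta_l)|\le2L$. Dividing the line into such intervals, starting from $t$, gives

$$|B'(t)|\le\sum_l\frac{\tau_l|\Theta(\zeta_l)|}{(z_l-t)^2+L^2}\le\frac4L\sum_{n\ge0}\frac1{1+n^2}\le\frac9L.$$

*The bounds on $\omega_i$.* We have $\omega_i=\sigma_i\sin\vartheta/|\Theta(x_i+{\rm i}L)|$, where $\vartheta=\arg\Theta(x_i+{\rm i}L)\in(0,\pi)$. Since ${\rm Im}\,\Theta(x_i+{\rm i}L)\ge\sigma_i/L$, it follows that $\omega_i\le L$.

For the lower bound, put $\epsilon=\delta/(13\rho)$. If $4\rho\le r\le\ell/4$, then at least $r/(2\rho)$ whole cells lie in $\{r\le|t-x_i|\le2r\}$. The product formula for $\Theta$ shows that $\vartheta$ is the integral of $L/((t-x_i)^2+L^2)$ over $(-\infty,z_0)\cup\bigcup_j(x_j,z_j)$. The integral over the complement is $\pi-\vartheta$. Each of the cells just counted, with $r=L$, contributes at least $\delta/(5L)$ to both. Thus $\epsilon\le\vartheta\le\pi-\epsilon$.

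Next let $p(t)=r^2/((t-x_i)^2+r^2)$. Then

$$\begin{aligned}r\frac{\rm d}{{\rm d}r}\log|\Theta(x_i+{\rm i}r)|&=\sum_lp(z_l)-\sum_jp(x_j)\\&=1-\sum_{j\ge i}\big(p(x_j)-p(z_j)\big)-\sum_{j\le i}\big(p(x_j)-p(z_{j-1})\big).\end{aligned}$$

All the differences are nonnegative, and $|p'|\ge4/(25r)$ where $r\le|t-x_i|\le2r$. The right-hand side is therefore at most $1-\epsilon$ for $4\rho\le r\le L$.

Finally, pair each node other than $z_{i-1},z_i$ with the next pole closer to $x_i$. This gives, for all $r>0$,

$$\frac{r|\Theta(x_i+{\rm i}r)|}{\sigma_i}=\frac{\prod_l(1+r^2/(z_l-x_i)^2)^{1/2}}{\prod_{j\ne i}(1+r^2/(x_j-x_i)^2)^{1/2}}\le1+\frac{r^2}{\delta^2}.$$

Use this at $r=4\rho$ and integrate the differential inequality up to $L$. We obtain $|\Theta(x_i+{\rm i}L)|\le C\sigma_iL^{1-\epsilon}$, which proves the lower bound. □

**Lemma 4.5** For $B\in C^1(\mathbb R)$ with bounded derivative,

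$$\Big|\sum_jc_j\phi(z_j)B(z_j)\Big|\le C(s,\rho)\|B'\|_{L^\infty}\|\phi\|^2.$$

**Proof** The sum equals $-\int B'w\phi-\int Bw\phi'$. Let $\phi_t=\frac t2e^{-t|\cdot|}*w$, so that $\phi=c\int_0^\infty\phi_t\,t^{-1-s}{\rm d}t$ with $c>0$. Since $w=\phi_t-t^{-2}\phi_t''$, we have

$$w\phi_t'=\tfrac12\big(\phi_t^2-t^{-2}(\phi_t')^2\big)'.$$

Integration by parts on $\mathbb R$ gives

$$\Big|\int Bw\phi_t'\Big|\le\frac12\|B'\|_{L^\infty}\int_{\mathbb R}\big(\phi_t^2+t^{-2}(\phi_t')^2\big)=\frac12\|B'\|_{L^\infty}(w,\phi_t).$$

After integration in $t$, the sum is bounded by $\frac32\|B'\|_{L^\infty}\|w\|\|\phi\|$. Lemma 2.4(ii) gives $\|w\|^2\le C(w,\phi)$, and hence $\|w\|\le C\|\phi\|$. □

**Theorem 4.6** Under Assumption A, in case (Q), $\|\Pi_h\chi\|\le C(\alpha,\kappa,\rho)\|\chi\|$ for all $\chi\in L^2(\Omega)$ and all $h$.

**Proof** Let $\phi=Iw=\Pi_h\chi$ and $g_i=\int_{T_i}K\phi/\int_{T_i}K$. By (4.1), $\sum g_i^2\le\kappa\|\chi\|^2$. It suffices to prove $\|\phi\|^2\le C\sum g_i^2$.

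For $0<\delta\le1/4$, choose $x_i\in[z_{i-1}+\delta,z_i-\delta]$ at which $\phi$ equals its $K$-weighted mean over this smaller interval. Write $\mathcal E_i=\mathcal E(x_i)$. Only the two end pieces of $T_i$ contribute to $\int_{T_i}K(\phi-\phi(x_i))$. Lemma 4.3 therefore gives

$$|g_i-\phi(x_i)|\le C\kappa\delta\,\mathcal E_i,\qquad|\mathcal H(x_i)\phi(x_i)|\le C\delta^{-(1+s)/2}\mathcal E_i|g_i|+C\kappa\delta^{(1-s)/2}\mathcal E_i^2,$$

with $C$ independent of $\delta$. Since $s<1$, we can fix $\delta=\delta(\alpha,\kappa,\rho)$ so that the last coefficient is at most $1/8$. From now on constants depend only on $\alpha,\kappa,\rho$. Young's inequality and Lemma 4.3 yield

$$|\mathcal H(x_i)\phi(x_i)|\le\tfrac14\mathcal E_i^2+Cg_i^2,\qquad\|\phi\|^2\le C\sum_i(g_i^2+\mathcal E_i^2). \tag{4.6}$$

Let $4\rho\le L\le\ell/4$. Multiply (4.2) at $x_i$ by the weight $\omega_i$ of Lemma 4.4 and sum. By (4.6) and Lemma 4.5,

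$$\frac c4L^{\epsilon-1}\sum_i\mathcal E_i^2\le\frac14\sum_i\omega_i\mathcal E_i^2\le CL\sum_ig_i^2+\frac CL\|\phi\|^2.$$

It follows that

$$\|\phi\|^2\le C_0L^2\sum_ig_i^2+C_0L^{-\epsilon}\|\phi\|^2,$$

where $C_0$ is independent of $L$ and $\ell$. Fix $L\ge4\rho$ with $C_0L^{-\epsilon}\le1/2$. This proves the assertion when $\ell\ge4L$.

If $\ell<4L$, then (4.4), (4.6) and $\sigma_i\le\ell^2$ give $\|w\|_I^2\le C\sum g_i^2$. Lemma 2.4(ii) completes the proof. □

**Remark 4.7** The proof also applies with $g_i=\phi(x_i)$ for prescribed points as in Lemma 4.4. In particular, midpoint collocation with piecewise constants for $Iw=g$ satisfies $\|Iw\|^2\le Ch\sum_i|Iw(x_i)|^2$ on quasi-uniform meshes. For comparison, the Arnold–Wendland theory on closed curves treats nonuniform meshes for splines of odd degree [1], and uniform meshes for even degree [2].

### 4.3 Coefficients of Bounded Variation on Arbitrary Meshes

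We return to $\Omega=(0,1)$.

**Theorem 4.8** Under Assumption A, in case (B), $\|\Pi_h\chi\|_{H^{s/2}(\Omega)}\le C(\alpha,M)\|\chi\|_{H^{s/2}(\Omega)}$ on every mesh.

**Proof** Let $\widehat K$ be $K$ divided on each cell by its mean there. Let $o_j$ be the essential oscillation of $\log K$ on $T_j$. Then $\sum o_j\le M$ and $e^{-o_j}\le\widehat K\le e^{o_j}$ on $T_j$.

Equip $W_h$ with the norm $\|\cdot\|_I$, and define $G:W_h\to W_h$ by $(Iw,Gv)=(Iw,\widehat Kv)$ for all $w\in W_h$. By Lemma 2.4(i) and the positivity of $k$, the rank-one map $v\mapsto(\widehat K-1)v1_{T_j}$ has norm at most $C(e^{o_j}-1)$. Thus $\|\widehat Kv\|_I\le Ce^M\|v\|_I$, and $G-{\rm Id}$ has trace norm at most $Ce^M$.

The positivity of $\mathcal D$ and (4.5) give the lower bound

$$\det G=\frac{\int\mathcal D\prod_i\widehat K(x_i)}{\int\mathcal D}\ge e^{-M}.$$

We now use a classical determinant estimate (see [6]). The singular values satisfy $s_j(G)\le1+s_j(G-{\rm Id})$, so

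$$\|G^{-1}\|\det G=\prod_{j<N}s_j(G)\le\exp(Ce^M).$$

Hence $\|G^{-1}\|\le C(\alpha,M)$. For $Iw=\Pi_h\chi$ and $v=G^{-1}w$, (4.1) yields

$$\|w\|_I^2=(Iw,\widehat Kv)=(\chi,\widehat Kv)\le C\|\chi\|_{H^{s/2}(\Omega)}\|w\|_I.$$

Since $\|Iw\|_{H^{s/2}(\Omega)}\le C\|w\|_I$, the assertion follows. □

## 5 Finite Element Approximation of the Optimal Control Model

For $g\in Y'$, the Galerkin solution $S_hg\in V_h$ is defined by

$$A(S_hg,v_h)=\langle g,v_h\rangle\qquad\forall v_h\in V_h. \tag{5.1}$$

**Theorem 5.1** Let Assumption A and either (Q) or (B) hold. There is $h_0>0$ such that, for $h\le h_0$, problem (5.1) is uniquely solvable and

$$\begin{aligned}\|Sg-S_hg\|_X&\le C\inf_{v_h\in V_h}\|Sg-v_h\|_X,&&g\in Y',\\ \|S^*g-S_h^*g\|_Y&\le C\inf_{v_h\in V_h}\|S^*g-v_h\|_Y,&&g\in X'.\end{aligned}$$

In case (Q), $C=C(\alpha,\kappa,\rho)$ and $h_0=h_0(\alpha,K,\rho)$. In case (B), both depend only on $\alpha$ and $M$.

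**Proof** We may normalize ${\rm ess\,sup}\,K=1$. Set

$$m=(\varpi,K^{-1})\ge(\varpi,1),\qquad m_h=(\varpi,\Pi_hK^{-1}).$$

We first show that $m_h\ge m/2$ for small $h$.

In case (Q), note that $I$ is bounded, self-adjoint and injective on $L^2(\Omega)$, so its range is dense. Hence the distance from $K^{-1}$ to $IW_h$ tends to zero as $h\to0$. Theorem 4.6 gives $\Pi_hK^{-1}\to K^{-1}$ in $L^2(\Omega)$, and so $m_h\to m$.

In case (B), the function $\chi=K^{-1}-\Pi_hK^{-1}$ has zero $K$-weighted mean on each cell. Jensen's inequality and Theorem 4.8 give

$$\|\chi\|^2\le\sum_j\frac{e^M}{|T_j|}\iint_{T_j\times T_j}|\chi(x)-\chi(t)|^2\,{\rm d}x\,{\rm d}t\le Ch^s\|\chi\|_{H^{s/2}(\Omega)}^2\le C(\alpha,M)h^s.$$

Thus $|m_h-m|\le C(\alpha,M)h^{s/2}$.

Now let $y\in X$ and $\phi=Iy'$. Since $(\varpi,Iw)=\int w$, a function $\phi_h\in IW_h$ equals $Iy_h'$ for some $y_h\in V_h$ exactly when $(\varpi,\phi_h)=0$. The equations $A(y_h-y,v_h)=0$ say that $K(\phi_h-\phi)$ has the same mean on all cells. Equivalently, $\phi_h=\Pi_h(\phi+cK^{-1})$ for some constant $c$. Their unique solution is therefore given by

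$$\phi_h=\Pi_h\phi-\frac{(\varpi,\Pi_h\phi)}{m_h}\,\Pi_hK^{-1}.$$

By Lemma 3.1 and Theorem 4.6 or 4.8, the projection $R_h:y\mapsto y_h$ is uniformly bounded on $X$. This gives the first estimate.

The adjoint Galerkin projection $\widetilde R_h:Y\to V_h$ satisfies $A(y,\widetilde R_hq)=A(R_hy,q)$. Since $A$ induces an isomorphism $X\to Y'$, it is uniformly bounded on $Y$. This gives the second estimate. □

As in [20], we use the variational discretization of Hinze [9]. Replacing $S$ by $S_h$ gives a strictly convex problem whose solution satisfies

$$y_h=S_h(f+u_h),\quad q_h=S_h^*(y_h-y_d),\quad(\gamma u_h+q_h,v-u_h)\ge0\quad\forall v\in U_{\rm ad}. \tag{5.2}$$

**Theorem 5.2** Under the assumptions of Theorem 5.1, for $h\le h_0$,

$$\|u-u_h\|+\|y-y_h\|_X+\|q-q_h\|_Y\le C\Big(\inf_{v_h\in V_h}\|y-v_h\|_X+\inf_{v_h\in V_h}\|q-v_h\|_Y\Big), \tag{5.3}$$

and the right-hand side tends to zero with $h$. In case (Q), if $K$ and $\beta$ are as in Lemma 3.2, then for every $\epsilon>0$,

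$$\|u-u_h\|+\|y-y_h\|+\|q-q_h\|\le Ch^{r-\epsilon},\qquad r=\min\Big\{\beta,\frac{3-\alpha}2\Big\}+\min\Big\{\beta,\frac{\alpha-1}2\Big\}. \tag{5.4}$$

The constants may depend on the data, $\gamma$, $\rho$ and $\epsilon$, but not otherwise on the mesh.

In particular, $r=\alpha/2$ for coefficients of bounded variation. The order $1-\epsilon$, proved in [20] for Lipschitz continuous $K'$, holds for (5.2) as soon as $K\in C^{0,(3-\alpha)/2}(\overline\Omega)$.

**Proof** Put $\tilde y_h=S_h(f+u)$ and $\tilde q_h=S_h^*(y-y_d)$. Adding the variational inequalities in (3.1) and (5.2), we obtain

$$\begin{aligned}\gamma\|u-u_h\|^2&\le(q_h-q,u-u_h)\\&=(y_h-y,\tilde y_h-y_h)+(\tilde q_h-q,u-u_h)\\&\le\tfrac14\|y-\tilde y_h\|^2+\|q-\tilde q_h\|\|u-u_h\|.\end{aligned}$$

Hence $\|u-u_h\|\le C(\|y-\tilde y_h\|+\|q-\tilde q_h\|)$. Stability gives $\|\tilde y_h-y_h\|_X\le C\|u-u_h\|$ and $\|\tilde q_h-q_h\|_Y\le C\|y-y_h\|$. With Theorem 5.1 this proves (5.3). Convergence follows from the density of $C_0^\infty(\Omega)$ in $X$ and $Y$.

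The same inequalities bound the left-hand side of (5.4) by $C\|S-S_h\|_{L^2\to L^2}$. For $g_1,g_2\in L^2(\Omega)$ and $v_h\in V_h$, Galerkin orthogonality gives

$$((S-S_h)g_1,g_2)=A(Sg_1-S_hg_1,S^*g_2-v_h).$$

By Theorem 5.1, Lemma 3.2 and standard approximation estimates [3], a suitable $v_h$ makes this at most $Ch^{\mu_1+\mu_2}\|g_1\|\|g_2\|$ in modulus. This proves (5.4). □

## 6 Counterexamples

We first show that no Gårding inequality is available, and that the restriction $h\le h_0$ cannot be omitted.

**Example 6.1** Let $K=1$ on $(0,1/2)$ and $K=\kappa$ on $(1/2,1)$. Take nonnegative hat functions $y_-$ and $y_+$, compactly supported in the left and right halves and mirror images of each other. Put $e=\|y_\pm'\|_I^2$ and

$$d=-(Iy_-',y_+')=\iint k''(x-t)y_-(t)y_+(x)\,{\rm d}t\,{\rm d}x>0.$$

For $y=y_-+\eta y_+$ with $\eta=d/(2e)$, we have $A(y,y)=e-\eta d-\kappa\eta d/2$. This is negative for large $\kappa$. Contracting $y$ towards $1/2$ by a factor $\lambda<1$ multiplies $A(y,y)$ by $\lambda^{1-\alpha}$ and $\|y\|^2$ by $\lambda$. Thus $A(y,y)/\|y\|^2$ is unbounded below.

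**Example 6.2** Take the nodes $0,\frac12-\eta,\frac12+\eta,1$, and let $y_h\in V_h$ have the derivative

$$w=(2\eta)^{-1}1_{T_2}-(1-2\eta)^{-1}1_{T_1\cup T_3}.$$

As $\eta\to0$, the integral $\int_{T_2}Iw$ is positive and of order $\eta^s$. Also

$$\int_\Omega Iw\to(I1_\Om)(1/2)-\int_\Omega I1_\Omega>0.$$

By symmetry, all three cell means of $Iw$ are positive for small $\eta$. Let $K$ be the reciprocal of this mean on each cell. Then $A(y_h,v_h)=\int v_h'=0$ for all $v_h\in V_h$, so the stiffness matrix is singular.

Finally we examine the hypotheses of case (Q). For $0\le\theta\le1$, let

$$I_\theta=2\theta\,{}_0I_x^{s}+2(1-\theta)\,{}_xI_1^{s},$$

so that $I_{1/2}=I$. We regard $I_\theta$ as a convolution on $\mathbb R$.

**Theorem 6.3** Let $1<\alpha<2$ and replace $I$ by $I_\theta$ in (5.1). Consider either

(i) $\theta\ne1/2$ and uniform meshes, or

(ii) $\theta=1/2$ and meshes that are not required to be quasi-uniform.

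In each case there exist a measurable $K$ taking two positive values and a sequence of meshes with $h\to0$ on which the method fails. More precisely, either infinitely many stiffness matrices are singular, or for some $g\in H^{-1}(\Omega)$ the Galerkin solutions are unbounded in $\widetilde H^{\alpha-1}(\Omega)$.

**Proof** We construct $y_n\in V_{h_n}$ and $E_n\in L^2(\Omega)$ such that

$$\int_TKE_n=0\quad\text{on every cell }T,\qquad\|I_\theta y_n'-E_n\|=o(\|E_n\|). \tag{6.1}$$

Then $y_n$ is a Galerkin solution for $g_n=-D[K(I_\theta y_n'-E_n)]$. Since $\|I_\theta y_n'\|\le C\|y_n\|_{H^{\alpha-1}(\mathbb R)}$, we have $\|g_n\|_{H^{-1}(\Omega)}=o(\|y_n\|_{H^{\alpha-1}(\mathbb R)})$. The conclusion follows from the uniform boundedness principle.

(i) Let $w=(-1)^j$ on $(j,j+1)$, $j\in\mathbb Z$, and define $E=I_\theta w$ by improper integrals. Then $E$ is continuous, $E(x+1)=-E(x)$, and

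$$E(0)=2(1-2\theta)\sum_{j\ge0}(-1)^j\int_j^{j+1}k\ne0.$$

Thus $E$ changes sign in $(0,1)$. Choose a two-valued $K_0>0$ with $\int_0^1K_0E=0$.

Let $d$ denote the distance to $\{0,2n\}$. Estimating the alternating tails gives

$$|I_\theta(w1_{(0,2n)})-E1_{(0,2n)}|\le C(1+d)^{s-1}.$$

For $d\ge2n$, pairing adjacent cells gives the bound $Cnd^{s-2}$. The squared $L^2(\mathbb R)$ norm of this difference is therefore $o(n)$, while that of $E1_{(0,2n)}$ is proportional to $n$.

Take $h_n=4^{-n}$, and map $(0,2n)$ affinely onto $J_n=(2^{-n},2^{-n}+2nh_n)$. These intervals are disjoint. Let $K$ be a rescaled copy of $K_0$ on each of the $2n$ cells of each $J_n$, and let it take either of the two values elsewhere. Let $y_n'$ be the image of $w1_{(0,2n)}$, and let $E_n$ be $h_n^s$ times the image of $E1_{(0,2n)}$. Then (6.1) holds.

(ii) For $\lambda\ge2$, let $\varphi$ be the hat function with nodes $1/\lambda,1,\lambda$, and put $\chi=I\varphi'$. The function $\chi$ is bounded uniformly in $\lambda$ and is $O(x^{s-2})$ at infinity. Moreover,

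$$\chi(1)=\frac{(1-1/\lambda)^{s-1}-(\lambda-1)^{s-1}}{\Gamma(1+s)}\to\frac1{\Gamma(1+s)}\qquad(\lambda\to\infty).$$

For $x>0$ define

$$E(x)=\sum_{j\in\mathbb Z}(-1)^j\lambda^{-j/2}\chi(\lambda^{-j}x),\qquad\text{so that }E(\lambda x)=-\lambda^{-1/2}E(x).$$

For $x\ge\lambda$, the function

$$-x^{1/2}\chi(x)=\frac{1-s}{\Gamma(s)}\int x^{1/2}(x-t)^{s-2}\varphi(t)\,{\rm d}t$$

is positive and decreasing. So the terms with $j<0$ contribute a nonnegative amount to $E(1)$. Those with $j>0$ contribute $O(\lambda^{-1/2})$. Fix $\lambda$ so large that $E(1)>0$. Then $E$ changes sign in $(1,\lambda)$. Choose a two-valued $K>0$ with $K(\lambda x)=K(x)$ and $\int_1^\lambda KE=0$.

Let the $n$th mesh have exactly the nodes $\lambda^j$, $-2n\le j\le-n$, in $J_n=[\lambda^{-2n},\lambda^{-n}]$, and cells of length at most $\lambda^{-n}$ elsewhere. Put

$$y_n(x)=\sum_{-2n<j<-n}(-1)^j\lambda^{j(1/2-s)}\varphi(\lambda^{-j}x),\qquad E_n=E1_{J_n}.$$

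Then $Iy_n'$ is the corresponding partial sum of the series for $E$. The $j$th term of that series has norm at most $C\lambda^{-|m-j|/2}$ in $L^2(\lambda^m,\lambda^{m+1})$. Hence $\|Iy_n'-E_n\|\le C$, whereas $\|E_n\|^2$ is proportional to $n$. This proves (6.1). □
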